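\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\ham}{\mathrm{ham}}

\begin{document}

\title{Tight bounds for approximate all-pairs Hamming distances: row-wise algebraic algorithms and small space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
The Hamming distances between $n$ rows and $n$ columns of length $d$ can be approximated within $1+\epsilon$ by reducing the dimension to about $k=\min\{d,\epsilon^{-2}\}$ and computing one exact $n\times k\times n$ matrix product. Rounding shows only that inner dimension $\epsilon^{-1}$ is needed. For $k\le n$, we close this gap in three models.

First, we consider algorithms that encode the input and decode the answers arbitrarily and for free, and in between evaluate fixed bilinear maps whose outputs keep the rows apart. With $n^{o(1)}$ rounds and $n^{o(1)}$-bit values, their optimal exponent equals that of the exact $n\times k\times n$ product. For $d=n$ and $\epsilon=n^{-1/2}$ it equals $\omega$. Second, the same exponent is optimal for all randomized division-free arithmetic circuits that approximate the squared Euclidean distances of arbitrary real vectors. Third, for unrestricted algorithms with $S$ bits of memory and root mean square error $\epsilon d$, the optimal number of steps is $\tilde\Theta(n^2(1+k/\sqrt S))$ when internal computation is free, as for the exact product.

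We also approximate all the distances within $1+\epsilon$ in time $\tilde O(n^2(d/S+\epsilon^{-2}))$ for $\mathrm{polylog}\,n\le S\le n$. This is optimal up to logarithmic factors if $S\le\epsilon^2d$ and $S=o(n)$.
\end{abstract}

\section{Introduction}

Kowaluk, Lingas and Persson \cite{KLP25}, complementing a reduction of Arslan \cite{A18}, showed that exact all-pairs Hamming distances and exact 0-1 matrix multiplication have the same complexity. They then used randomized dimension reduction in the style of \cite{KOR00} to approximate both in nearly quadratic time for every fixed accuracy. We ask what becomes of the equivalence when the accuracy $\epsilon$ is polynomially small. Which exact matrix product is as hard as the approximate problem?

An upper bound follows from sampling \cite{CL99,DKM06} or from random projections \cite{Ach03,S06}. These methods reduce the dimension to about $\epsilon^{-2}$, and an exact product finishes the computation. For $n$ points in $\{0,1\}^n$ and $\epsilon=n^{-e}$, $e\le\frac12$, this takes $n^{\omega(1,2e,1)+o(1)}$ operations. Here $\omega(1,\kappa,1)$ is the exponent of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix. It is now known that $\omega=\omega(1,1,1)\le 9/4$ \cite{O26} and $\omega(1,\frac12,1)=2$ \cite{U26}.

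In the other direction, distances below $1/(2\epsilon)$ can be recovered by rounding. So the approximate problem is at least as hard as an exact product with inner dimension about $\epsilon^{-1}$. Since $\omega(1,\frac12,1)=2$, this says nothing about the exponent for any $\epsilon\ge n^{-1/2}$. It leaves open, for instance, that accuracy $n^{-1/2}$ is attainable in nearly quadratic time although $\omega>2$.

The quantity $\epsilon^{-2}$ is known to be necessary as an amount of communication \cite{CR12}, as an embedding dimension \cite{LN17}, and as a factor in streaming space \cite{CW09}. These results do not determine the cost of computing $n^2$ estimates together. Indeed, fast matrix multiplication spends polynomially less than $\epsilon^{-2}$ operations per pair. Several authors have proposed to save further by making the multiplication itself inexact \cite{AZ23,KK19,UW25}. Uffenheimer and Weinstein \cite{UW25} also prove a lower bound for algorithms that consist of a single abelian convolution. For space-bounded algorithms, Abrahamson \cite{Ab91} proved that exact $n\times n$ multiplication in time $T$ and space $S$ requires $T^2S=\Omega(n^6)$; see \cite{BKW24} for the quantum case. These tradeoffs use the exactness of the output.

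\subsection{Our contributions}

Let $k=\min\{d,\lfloor\epsilon^{-2}\rfloor\}$, where $d$ is the dimension, and assume $k\le n$. We show in three models that approximation costs as much as an exact $n\times k\times n$ product. See Table \ref{tab}.

Our main result, Theorem \ref{theo: main}, concerns \emph{row-wise algorithms}. Such an algorithm may preprocess each of its two matrices in any way. It then evaluates bilinear maps that are fixed in advance, possibly in several rounds with adaptively chosen arguments, and it may postprocess their values in any way. Only the multiplications in the bilinear maps are charged. They may mix the rows, as Strassen's multiplications do, but each value finally delivered to a row involves only that row's argument and the second matrix. Sampling, linear sketches and nonlinear quantization fit this model, whichever exact bilinear algorithm follows them.

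We prove that with $n^{o(1)}$ rounds and $n^{o(1)}$-bit values, the optimal exponent for $\epsilon=n^{-e}$ and $n^{2e}\le d\le n$ is exactly $\omega(1,2e,1)$. The lower bound holds even if the error is $\epsilon d$ and is only bounded in mean square. Thus any polynomial improvement within this model would improve exact matrix multiplication.

Theorem \ref{theo: circ} gives the same bound for all randomized division-free arithmetic circuits, with no assumption on their structure. Here the inputs are real. The circuit must approximate squared Euclidean distances with relative error $\epsilon$, or inner products $a\cdot b$ with Sarl\'os' error $\epsilon\|a\|\|b\|$. Deterministic circuits for distances save nothing in the exponent, for any approximation factor.

Theorem \ref{theo: space} puts no restriction on the operations. If the working memory has $S$ bits and internal computation is free, then root mean square error $\epsilon d$ takes $\tilde\Theta(n^2(1+k/\sqrt S))$ steps. In particular, plain sampling is optimal in polylogarithmic space, up to logarithmic factors.

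Finally, we consider relative error in space $\mathrm{polylog}\,n\le S\le n$. Keeping a block of sketches in memory takes time about $n^2d/(\epsilon^2S)$. Theorem \ref{theo: rel} improves this to $\tilde O(n^2(d/S+\epsilon^{-2}))$ and shows that the term $n^2d/S$ is necessary when $S=o(n)$.

The first two results are equalities between exponents. They do not show that either exponent exceeds $2$. We also do not prove an equivalence for unrestricted algorithms with large memory.

\begin{table}[t]
\begin{center}
\begin{tabular}{||l|l|l|c||}\hline\hline
model & error & optimal cost & Thm.\\ \hline\hline
row-wise, $n^{o(1)}$ rounds and bits & additive or relative & $n^{\omega(1,2e,1)\pm o(1)}$ & \ref{theo: main}\\ \hline
division-free circuits, real inputs & relative & $n^{\omega(1,2e,1)\pm o(1)}$ & \ref{theo: circ}\\ \hline
space $S$, free computation & additive & $\tilde\Theta(n^2+n^2/(\epsilon^2\sqrt S))$ & \ref{theo: space}\\ \hline
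space $S\le\epsilon^2d$ & relative & $\tilde\Theta(n^2d/S)$ & \ref{theo: rel}\\ \hline\hline
\end{tabular}
\vskip 0.3cm
\caption{Our bounds for $\epsilon=n^{-e}$, $n^{2e}\le d\le n$ and $S\ge\mathrm{polylog}\,n$. Additive error means root mean square error $\epsilon d$.}
\label{tab}
\end{center}
\end{table}

\subsection{Techniques}

Approximate distances to the $k$ rows of a Hadamard matrix reveal $\Omega(kn)$ bits about the second input matrix. We deduce that the bilinear map serving a single row has large rank on a small subspace, however its arguments are encoded and its values decoded. This map therefore contains an exact vector--matrix product. Different rows may contain their products in incompatible bases. We combine them by the separation construction from the proof of $\omega\le9/4$ \cite{O26}. Li \cite{L26} has used this kind of untwisting to show that changing the nonzero coefficients of the matrix multiplication tensor cannot lower its exponent. That result is the closest precursor of our algebraic bounds that we know of. In our setting the tensor need not have the support, or even the variables, of a matrix product.

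The space bounds follow the method of Borodin and Cook \cite{BC82} and Abrahamson's treatment of heavily queried rows and columns \cite{Ab91}. A small-ball inequality replaces the counting of exact solutions. The small-space algorithm stores only coarse sketches. It uses them to choose reference points, and it obtains the accuracy by sampling the input.

\subsection{Paper organization}

Section 2 fixes the notation and the known facts that we use. Section 3 finds exact products inside bilinear maps that keep the rows apart. Sections 4 and 5 apply this to row-wise algorithms and to circuits. Sections 6 and 7 treat additive and relative error in bounded space. Section 8 describes what remains open.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are denoted by $\|\ \|$, and the Frobenius norm by $\|\ \|_F$. Throughout, $n$ is sufficiently large, $2\le d\le n^{O(1)}$, $0<\epsilon\le1/32$, and
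$$k=\min\{d,\lfloor\epsilon^{-2}\rfloor\}\le n.$$
A tilde hides factors polylogarithmic in $n$, and w.h.p.\ means with probability at least $1-1/n$.

The input consists of 0-1 matrices $A$ and $B$ of sizes $n\times d$ and $d\times n$. Let $H_{ij}=\ham(A_{i*},B_{*j})$ be the Hamming distance between row $i$ of $A$ and column $j$ of $B$. A real matrix $W$ is a \emph{relative $\epsilon$-approximation} if $|W_{ij}-H_{ij}|\le\epsilon H_{ij}$ for all $i,j$. It is a \emph{weak $\epsilon$-approximation} if $\|W-H\|_F\le\epsilon dn$. Every relative approximation is a weak one.

If a bar denotes complementation of bits, then $\ham(a,b)=(a,\bar a)\cdot(\bar b,b)$. So $H$ is a product of two 0-1 matrices, each of Frobenius norm $\sqrt{nd}$. Our lower bounds for weak approximation therefore apply also to approximate products of 0-1 matrices $A',B'$ with inner dimension $2d$ and the usual error $\epsilon\|A'\|_F\|B'\|_F$.

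Let $q$ be the largest power of two not exceeding $\min\{d,\epsilon^{-2}/1024\}$. Then $q\le k$ and $q=\Theta(k)$.

\begin{lemma}\label{lem: red}
Matrices $X\in\{\pm1\}^{n\times q}$ and $Y\in\{\pm1\}^{q\times n}$ can be encoded as inputs $A$ and $B$, respectively, so that each input bit depends on at most one entry. A fixed affine function, applied entrywise, turns any weak $\epsilon$-approximation into a matrix $C$ with $\|C-XY\|_F^2\le qn^2/64$.
\end{lemma}
\begin{proof}
Write the signs as bits, repeat each of the $q$ coordinates $m=\lfloor d/q\rfloor\ge d/(2q)$ times, and pad with zeros. Then $(XY)_{ij}=q-2H_{ij}/m$. Put $C_{ij}=q-2W_{ij}/m$. We get $\|C-XY\|_F^2\le16\epsilon^2q^2n^2\le qn^2/64$. \qed
\end{proof}

\begin{fact}\label{fact: ball}
(\cite{RV13}, Section 2) There is a constant $c_0>0$ such that for every nonzero real matrix $M$, every vector $z$, and a uniformly random sign vector $\xi$,
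$$\Pr\left[\|M\xi-z\|^2<\tfrac14\|M\|_F^2\right]\le2\exp\left(-c_0\|M\|_F^2/\|M\|^2\right).$$
\end{fact}

\begin{fact}\label{fact: norm}
(\cite{V18}, Section 4.4) There is a constant $c_1$ such that for every $u>0$, a uniformly random $q\times s$ sign matrix has operator norm at most $c_1(\sqrt q+\sqrt s+u)$ with probability at least $1-2e^{-u^2}$.
\end{fact}

We identify a bilinear map over $\mathbb C$ with its trilinear form, or \emph{tensor}. Its \emph{rank} $R(\Phi)$ is the least number of products of a linear form in the first argument and a linear form in the second that span all its outputs. We write $\Phi\ge\Psi$ if $\Psi$ is obtained from $\Phi$ by applying linear maps to the two arguments and to the output. This implies $R(\Phi)\ge R(\Psi)$. The \emph{asymptotic rank} is $\tilde R(\Phi)=\lim_m R(\Phi^{\otimes m})^{1/m}$. The product of a $p\times a$ matrix and an $a\times b$ matrix is denoted by $\langle p,a,b\rangle$, and we put
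$$\mu(p,a,b)=\tilde R(\langle p,a,b\rangle).$$
For fixed $\kappa$, the rank, the asymptotic rank and the arithmetic complexity of $\langle n,\lceil n^\kappa\rceil,n\rangle$ are all $n^{\omega(1,\kappa,1)+o(1)}$. The exponent is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$ \cite{BCS97,St88}.

\begin{fact}\label{fact: spec}
(\cite{B80,St88})
\begin{enumerate}
\item A limit of tensors of rank at most $r$ has asymptotic rank at most $r$.
\item The direct sum of $p$ copies of $\Phi$ has asymptotic rank $p\tilde R(\Phi)$.
\item There is a compact set $\Delta\subseteq[0,1]^3$, invariant under permutations of the coordinates, such that $\mu(p,a,b)=\max_{(\alpha,\beta,\gamma)\in\Delta}p^\alpha a^\beta b^\gamma$.
\end{enumerate}
\end{fact}

In particular, $\mu$ is monotone, multiplying one argument by $u\ge1$ multiplies $\mu$ by at most $u$, and $\omega=\max_\Delta(\alpha+\beta+\gamma)$.

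\section{Exact products inside row-separated bilinear maps}

A bilinear map $\Phi$ is \emph{row-separated}, with \emph{parts} $\Phi_1,\dots,\Phi_p$, if
$$\Phi((x_1,\dots,x_p),y)=(\Phi_1(x_1,y),\dots,\Phi_p(x_p,y)),$$
where $x_1,\dots,x_p$ and $y$ are vectors. The parts may be unrelated, but they share the argument $y$.

The next lemma is a direct consequence of the separation construction in \cite{O26}. We repeat that construction, in Uzna\'nski's version \cite{U26}, to keep the paper self-contained.

\begin{lemma}\label{lem: sep}
If $\Phi$ is row-separated and $p$ of its parts satisfy $\Phi_h\ge\langle1,a,b\rangle$, then $\mu(p,a,b)\le2R(\Phi)$.
\end{lemma}
\begin{proof}
Discard the other parts and write $\Phi=\sum_{h\in[p]}\Phi_h(x_h,y,z_h)$ as a trilinear form. Let $\zeta$ be a primitive root of unity of order $2p$, and let $\theta\ne0$. For $s=0,\dots,2p-1$, substitute
$$x_h=\sum_{u\in[p]}\zeta^{s(u-h)}\theta^{2hu-h^2}x_{hu},\qquad
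y=\sum_{g\in[p]}\zeta^{sg}\theta^{g^2}y_g,\qquad
z_h=\sum_{v\in[p]}\zeta^{-sv}\theta^{-2hv}z_{hv},$$
where $x_{hu},y_g,z_{hv}$ are new vectors of variables. The average of these $2p$ forms has rank at most $2pR(\Phi)$.

Since $|g+u-h-v|<2p$, the term $\Phi_h(x_{hu},y_g,z_{hv})$ survives the averaging exactly when $g+u=h+v$. Its power of $\theta$ is then $g^2+2h(u-v)-h^2=(g-h)^2$. As $\theta\to0$, the average tends to
$$\sum_{h\in[p]}\ \sum_{u\in[p]}\Phi_h(x_{hu},y_h,z_{hu}).$$
Different values of $h$ now use disjoint variables. For each $h$, apply the maps that witness $\Phi_h\ge\langle1,a,b\rangle$. The inner sum then multiplies $p$ vectors by one $a\times b$ matrix, so it is $\langle p,a,b\rangle$. By Fact \ref{fact: spec}, $p\,\mu(p,a,b)\le2pR(\Phi)$. \qed
\end{proof}

To apply this lemma, we need to find a vector--matrix product in a part about which only a rank bound is known.

\begin{lemma}\label{lem: rect}
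Let $\Psi$ be a bilinear map. Suppose that for some vectors $u_1,\dots,u_m$ the linear map $y\mapsto(\Psi(u_1,y),\dots,\Psi(u_m,y))$ has rank at least $D$, a positive integer. Then $\Psi\ge\langle1,a,b\rangle$, where $a\le\min\{m,D\}$ is a power of two and
$$b=\left\lceil \frac{D}{2a(1+\ln D)}\right\rceil.$$
\end{lemma}
\begin{proof}
Let $K_s$ be the space of all $y$ with $\Psi(u_1,y)=\dots=\Psi(u_{s-1},y)=0$, and let $V_s=\Psi(u_s,K_s)$. Then $\dim V_s=\dim K_s-\dim K_{s+1}$, so $\sum_s\dim V_s\ge D$. Choose integers $0\le e_s\le\dim V_s$ with sum $D$. At most $\min\{m,D\}$ of them are positive. For some $j\le\min\{m,D\}$, the $j$-th largest is at least $D/(j(1+\ln D))$, since otherwise their sum would be less than $D$. Let $a$ be the power of two in $(j/2,j]$. There are indices $s_1<\dots<s_a$ with $\dim V_{s_l}\ge b$ for all $l$.

A generic linear map $\pi$ from the output space to $\mathbb C^b$ is surjective on each $V_{s_l}$. Map $y$ to the $a\times b$ matrix whose $l$-th row is $\pi\Psi(u_{s_l},y)$. As $y$ ranges over $K_{s_l}$, the first $l-1$ rows vanish and the $l$-th row takes every value. So this map is surjective. If $\sigma$ is a linear right inverse, then
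$$\pi\Psi\Big(\sum_l\xi_lu_{s_l},\ \sigma(M)\Big)=\xi M$$
for every row vector $\xi\in\mathbb C^a$ and every $a\times b$ matrix $M$. \qed
\end{proof}

\section{Row-wise algorithms versus exact matrix multiplication}

A \emph{row-wise algorithm} with $t$ rounds and $w$-bit values has the following form.

\bigskip
\noindent{\bf scheme} $ROWWISE(A,B)$
\par\noindent{\em Input}: 0-1 matrices $A$ and $B$ of sizes $n\times d$ and $d\times n$.
\par\noindent{\em Output}: A real $n\times n$ matrix $W$.
\begin{enumerate}
\item Draw a random seed, independently of the input. It determines all the functions below, as well as row-separated bilinear maps $\Phi^1,\dots,\Phi^t$ with $n$ parts each.
\item Compute a vector $y$, of any length, as an arbitrary function of $B$.
\item For $\tau=1,\dots,t$, do the following.
\begin{enumerate}
\item For each $i\in[n]$, compute a vector $x_i^\tau$ as an arbitrary function of $A$ and of the numbers that row $i$ has received so far.
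\item Evaluate $\Phi^\tau((x_1^\tau,\dots,x_n^\tau),y)$. Row $i$ receives the entries of $\Phi_i^\tau(x_i^\tau,y)$, which must be $w$-bit integers.
\end{enumerate}
\item For each $i\in[n]$, compute $W_{i*}$ as an arbitrary function of $A$ and of the numbers that row $i$ has received.
\end{enumerate}

The \emph{cost} is the maximum of $\sum_\tau R(\Phi^\tau)$ over the seeds. All other computation is free, and there is no bound on the coefficients or on the intermediate values.

For example, the procedure of \cite{KLP25}, with all its thresholds evaluated, is a one-round algorithm of this kind. The vectors $x_i^1$ and $y$ hold random projections modulo $2$ and their complements. The received numbers are the distances between projections, and Step 4 selects a threshold.

\begin{lemma}\label{lem: info}
Suppose that a row-wise algorithm of cost $L$ computes a weak $\epsilon$-approximation with probability at least $\frac12$ on every input. Then there is a row-separated map $\Phi$ with $R(\Phi)\le L$ for which at least $n/11$ parts satisfy the hypothesis of Lemma \ref{lem: rect} with $m=qt$ and $D=\lceil cqn/w\rceil$. Here $c\in(0,1)$ is an absolute constant.
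\end{lemma}
\begin{proof}
Let $r_1,\dots,r_q$ be the rows of a $q\times q$ Hadamard matrix, and let $Y$ be uniform in $\{\pm1\}^{q\times n}$. In \emph{test} $s\in[q]$, we apply the algorithm, through Lemma \ref{lem: red}, to the matrix $X^s$ with all rows equal to $r_s$ and to $Y$. All tests use the same seed, so they use the same vector $y$. Let $C^s$ be the resulting estimate of $X^sY$. Let $F$ be the set of tests with $\|C^s-X^sY\|_F^2\le qn^2/64$.

Fix a seed for which the expectation of $|F|$ over $Y$ is at least $q/2$. Then $|F|\ge q/4$ with probability at least $\frac13$. Call row $i$ \emph{accurate} for $Y$ if $|F|\ge q/4$ and
\begin{equation}\label{eq: acc}
\sum_{s\in F}\|C^s_{i*}-r_sY\|^2\le|F|qn/32 .
\end{equation}
Whenever $|F|\ge q/4$, at least half of the rows are accurate, by Markov's inequality. So a random row is accurate with probability at least $\frac16$. Hence at least $n/11$ rows are accurate with probability at least $\frac1{12}$ each. Fix such a row $i$.

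The \emph{transcript} of $Y$ is the sequence of all numbers that row $i$ receives in the $q$ tests. It determines $C^s_{i*}$ for all $s$. Let $N$ be the number of different transcripts. We bound $N$ from both sides.

Fix a transcript and a set $F\subseteq[q]$ with $|F|\ge q/4$. The linear map $Y\mapsto(r_sY)_{s\in F}$ has operator norm $\sqrt q$ and squared Frobenius norm $|F|qn$. By Fact \ref{fact: ball}, a uniform $Y$ satisfies (\ref{eq: acc}), for these fixed estimates, with probability at most $2e^{-c_0qn/4}$. The union bound gives
$$\tfrac1{12}\le N\cdot2^q\cdot2e^{-c_0qn/4}.$$
Thus $N\ge2^{cqn}$ for a constant $c\in(0,1)$ and all large $n$.

Next, combine the rounds into one row-separated map $\Phi$ with parts
$$\Phi_i((x^1,\dots,x^t),y)=(\Phi_i^1(x^1,y),\dots,\Phi_i^t(x^t,y)).$$
Then $R(\Phi)\le L$. Let $D_i$ be the largest rank of $y\mapsto(\Phi_i(u_1,y),\dots,\Phi_i(u_{qt},y))$ over all vectors $u_1,\dots,u_{qt}$.

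Read a transcript in order. Each number is the value at $y$ of a linear functional that is determined by the preceding numbers. If the functional lies in the span of the preceding functionals, then its value is determined as well. The functionals of one transcript are coordinates of $\Phi_i(u,\cdot)$ for $qt$ vectors $u$, one for each test and round. So at most $D_i$ numbers in a transcript are not determined by their predecessors, and each of these has at most $2^w$ possible values. It follows that $N\le2^{wD_i}$, and therefore $D_i\ge cqn/w$. \qed
\end{proof}

\begin{theorem}\label{theo: main}
Suppose that a row-wise algorithm with $t$ rounds, $w$-bit values and cost $L$ computes a weak $\epsilon$-approximation with probability at least $\frac12$ on every input. Then
$$L=\Omega\left(\frac{\mu(n,k,n)}{tw\log^2n}\right)\qquad\text{and}\qquad
L=\Omega\left(\frac{(n^2k)^{\omega/3}}{w\log^2n}\right).$$
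Conversely, a relative $\epsilon$-approximation can be computed w.h.p.\ with one round, $O(\log n)$-bit values and cost $R(\langle n,O(k\log n),n\rangle)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem: rect} to the parts given by Lemma \ref{lem: info}. Since $D\le n^2$, there are $O(\log n)$ possible values of $a$, and $a$ determines $b$. So $p=\Omega(n/\log n)$ parts have the same $a$ and $b$. By Lemma \ref{lem: sep},
$$\mu(n,a,b)\le(n/p)\,\mu(p,a,b)=O(L\log n).$$
Moreover, $a\le kt$ and $ab\ge kn/U$, where $1\le U=O(w\log n)$.

Choose $(\alpha,\beta,\gamma)\in\Delta$ with $\mu(n,k,n)=n^\alpha k^\beta n^\gamma$. As $k\le n$ and $\Delta$ is symmetric, we may assume $\beta\le\gamma$. Then
$$\mu(n,a,b)\ge n^\alpha a^{\beta-\gamma}(ab)^\gamma\ge n^\alpha(kt)^{\beta-\gamma}(kn/U)^\gamma\ge\frac{\mu(n,k,n)}{tU}.$$
This proves the first bound.

For the second bound, take a point of $\Delta$ with coordinate sum $\omega$. The geometric mean over its three cyclic shifts gives
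$$\mu(n,a,b)\ge(nab)^{\omega/3}\ge(n^2k)^{\omega/3}/U.$$

It remains to give the algorithm. If $k=d$, compute $H$ exactly. Otherwise, let $G$ be a random sign matrix with $\ell=O(\epsilon^{-2}\log n)$ rows. For 0-1 vectors $u,v$ we have $\ham(u,v)=\|u-v\|^2$. W.h.p., the numbers $\|Gu-Gv\|^2/\ell$, for the rows $u$ of $A$ and the columns $v$ of $B$, form a relative $\epsilon$-approximation \cite{Ach03}. Finally, $\|Gu-Gv\|^2$ is the inner product of the integer vectors $(Gu,\|Gu\|^2,1)$ and $(-2Gv,1,\|Gv\|^2)$. \qed
\end{proof}

\begin{corollary}\label{cor: exp}
Fix $e\in(0,\frac12]$, and let $\epsilon=n^{-e}$ and $n^{2e}\le d\le n$. Among row-wise algorithms with $tw=n^{o(1)}$, the optimal cost of both weak and relative $\epsilon$-approximation is $n^{\omega(1,2e,1)\pm o(1)}$. For $e=\frac12$ and $w=n^{o(1)}$, it is $n^{\omega\pm o(1)}$ regardless of the number of rounds.
\end{corollary}

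For $d\le n$, the upper bound in the corollary holds even if all arithmetic operations are charged. Indeed, applying $G$ is a product of shape $n\times d\times\ell$, whose exponent is at most $\omega(1,2e,1)$.

\section{Arithmetic circuits}

We now let $A$ and $B$ be real, so that squared Euclidean distance extends Hamming distance. A \emph{circuit} uses real constants and the operations $+,-,\times$. Its outputs $W_{ij}$ are polynomials of any degree. Its \emph{cost} is the number of multiplications in which neither factor is a constant. A \emph{randomized circuit} of cost $L$ is a probability distribution over circuits of cost at most $L$. In this model we need not assume that the rows are kept apart, because the error bound forces it on the quadratic terms.

\begin{theorem}\label{theo: circ}
Consider a randomized circuit of cost $L$ and one of the guarantees
$$\big|W_{ij}-\|a-b\|^2\big|\le\epsilon\|a-b\|^2\qquad\text{or}\qquad|W_{ij}-a\cdot b|\le\epsilon\|a\|\|b\|,$$
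where $a=A_{i*}$ and $b=B_{*j}$. If the guarantee holds with probability at least $0.99$ for each real input and each pair $(i,j)$, then $L=\Omega(\mu(n,k,n))$. Conversely, cost $O(R(\langle n,O(k\log n),n\rangle))$ suffices for either guarantee.
\end{theorem}
\begin{proof}
The upper bound follows from the projection $G$ used above \cite{Ach03,S06}. For the lower bound, fix $(i,j)$. Let $P_0$ and $P_1$ be the parts of $W_{ij}$ that have degree $0$ and $1$ in the variables of $a$ and $b$. Let $E$ be the event that both are zero polynomials.

Take a Gaussian input, independent of the circuit, and divide $a$ and $b$ by a positive integer $m$. The output becomes $P_0+P_1/m+O(1/m^2)$, while the guarantee requires it to be $O(1/m^2)$. For each $m$ the guarantee holds with probability at least $0.99$. By the reverse Fatou lemma, with probability at least $0.99$ it holds for infinitely many $m$. In that case $P_0$ and $P_1$ vanish at the Gaussian point. A nonzero polynomial does so with probability zero, and hence $\Pr[E]\ge0.99$.

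On $E$, the homogeneous quadratic part of $W_{ij}$ is a form $Q(a,b)$ in $a$ and $b$ alone. Fix vectors $a,b$, set all other inputs to zero, and divide $a,b$ by $m$ again. On $E$ we have $m^2W_{ij}\to Q(a,b)$. Apply the same limit argument to $(a,b)$ and to $(a,-b)$. With probability at least $0.97$, the event $E$ holds and $Q$ satisfies the guarantee at both points.

The bilinear part of $Q$ is $(Q(a,b)-Q(a,-b))/2$. Write it as $-2a^\top M_{ij}b$ for the first guarantee and as $a^\top M_{ij}b$ for the second. In both cases, with probability at least $0.97$,
\begin{equation}\label{eq: bil}
E\ \text{ holds and }\ |a^\top(M_{ij}-I)b|\le\epsilon(\|a\|^2+\|b\|^2)/2 .
\end{equation}

Call $(i,j)$ \emph{good} for a circuit if $E$ holds and $M_{ij}$ has rank at least $q/2$. Choose $a,b$ uniformly from $\{\pm1\}^q$ and pad them with zeros. The right side in (\ref{eq: bil}) is then $\epsilon q$. Suppose that $E$ holds but the rank is below $q/2$. The leading $q\times q$ block $N$ of $M_{ij}-I$ acts as $-I$ on a subspace of dimension at least $q/2$, so $\|N\|_F^2\ge q/2$.

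Let $Z=a^\top Nb$. Then $\mathrm E[Z^2]=\|N\|_F^2$. We also have $\mathrm E[Z^4]\le3\mathrm E\|Nb\|^4\le9\|N\|_F^4$, by the fourth moment bound for sums of random signs and the Cauchy--Schwarz inequality. The Paley--Zygmund inequality gives $Z^2>q/8\ge\epsilon^2q^2$ with probability at least $\frac1{16}$. So (\ref{eq: bil}) fails with probability at least $\frac1{16}$ for every circuit for which $(i,j)$ is not good. It follows that $(i,j)$ is good with probability at least $1-16\cdot0.03>\frac12$.

Fix a circuit with at least $n^2/2$ good pairs. At least $n/3$ rows have at least $n/4$ good pairs each. The forms $A_{i*}M_{ij}B_{*j}$ of the good pairs make up a row-separated map $\Phi$. As in \cite{St73}, the quadratic part of every output lies in the span of $L$ products of linear forms, namely the products of the linear parts of the factors at the multiplication gates. The part of such a product that is bilinear in $A$ and $B$ has rank at most $2$. Hence $R(\Phi)\le2L$.

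Consider a row $i$ with at least $n/4$ good pairs, and restrict $A_{i*}$ to a generic subspace of dimension $\lceil q/2\rceil$. The restrictions of its good matrices $M_{ij}$ then have full row rank. Applying their right inverses to the vectors $B_{*j}$ shows that $\Phi_i\ge\langle1,\lceil q/2\rceil,\lceil n/4\rceil\rangle$. By Lemma \ref{lem: sep},
$$4L\ge\mu(\lceil n/3\rceil,\lceil q/2\rceil,\lceil n/4\rceil)=\Omega(\mu(n,k,n)).$$
\qed
\end{proof}

Without randomness, the same argument recovers the full dimension.

\begin{corollary}
Let $c\ge1$. If a deterministic circuit satisfies $\|a-b\|^2/c\le W_{ij}\le c\|a-b\|^2$ for all real inputs and all pairs, then its cost is at least $\mu(n,d,n)/4$.
\end{corollary}
\begin{proof}
As above, $E$ holds for every pair, and $Q$ satisfies the same inequalities as $W_{ij}$. Write $Q$ in the variables $a-b$ and $b$. The inequalities exclude every term that involves $b$, and they make the remaining form positive definite. So every $M_{ij}$ has rank $d$. Now Lemma \ref{lem: sep} applies to $n$ parts with $\Phi_i\ge\langle1,d,n\rangle$. \qed
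\end{proof}

\section{Additive error in bounded space}

We return to 0-1 inputs. An algorithm with \emph{space} $S$ has at most $2^S$ configurations, a read-only input and a write-only output. In one \emph{step} it may read one input bit, toss one coin, change its configuration arbitrarily, and write one triple $(i,j,W_{ij})$. It writes each pair exactly once, in an order that may depend on the input. This is the general branching program model of \cite{BC82}. A RAM with $O(\log n)$-bit words, $S$ bits of working memory and running time $T$ is such an algorithm with space $O(S)$ and $O(T\log n)$ steps.

\begin{lemma}\label{lem: seg}
(cf.\ \cite{BC82}) Fix the coins of an algorithm with space $S$ and $T$ steps. Let $h,m$ be positive integers with $\lceil T/h\rceil\le n^2/(2m)$. There are at most $2^ST$ decision trees of depth at most $h$, with each leaf either unlabeled or labeled by estimates for $m$ distinct pairs, that have the following property. On every input, at least $n^2/2$ of the algorithm's estimates can be partitioned into groups of size $m$, each of which is the label reached by this input in some tree.
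\end{lemma}
\begin{proof}
Cut the computation into segments of $h$ steps, the last one possibly shorter. Cut the outputs of each segment into consecutive groups of size $m$. Fewer than $m$ outputs per segment are left over, so at most $n^2/2$ in total. Take one tree for each segment, each starting configuration and each possible group number. It simulates the segment and returns that group, if the group exists and concerns distinct pairs. \qed
\end{proof}

Let $m$ satisfy $4\sqrt m\le q/(2\ln n)$. Call a pair $(X,Y)$ of sign matrices \emph{regular} if every set of at most $4\sqrt m$ rows of $X$, or columns of $Y$, forms a matrix of norm at most $3c_1\sqrt q$. By Fact \ref{fact: norm} with $u=\sqrt q$, a uniform pair fails to be regular with probability at most $4n^{4\sqrt m}e^{-q}\le4e^{-q/2}$.

\begin{lemma}\label{lem: tree}
Consider a decision tree of depth at most $q\sqrt m/8$ on uniform $X$ and $Y$, whose labels estimate $m$ distinct entries of $XY$. The probability that $(X,Y)$ is regular and reaches a label with total squared error at most $mq/32$ is at most $2e^{-\Omega(m)}$.
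\end{lemma}
\begin{proof}
Condition on a labeled leaf. The unread entries remain independent and uniform. Call a row of $X$ or a column of $Y$ \emph{big} if more than $q/2$ of its entries were read, or if it occurs in more than $4\sqrt m$ pairs of the label. Each condition holds for at most $\sqrt m/4$ rows and at most $\sqrt m/4$ columns. So at most $m/4$ pairs have both a big row and a big column. By symmetry, we may assume that at least $m/3$ pairs have a row that is not big. Consider only these pairs.

Condition also on all of $Y$. If $Y$ violates regularity, there is nothing to prove. Otherwise, the errors on our pairs form a vector $M\xi-z$, where $\xi$ consists of the unread entries of their rows and $z$ is fixed. The matrix $M$ is block diagonal, with one block for each row. Each block is the transpose of a submatrix of $Y$ with at most $4\sqrt m$ columns, so $\|M\|\le3c_1\sqrt q$. Each pair contributes at least $q/2$ entries $\pm1$, so $\|M\|_F^2\ge mq/6$. Since $mq/32<\frac14\|M\|_F^2$, Fact \ref{fact: ball} bounds the conditional probability by $2\exp(-c_0m/(54c_1^2))$. \qed
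\end{proof}

\begin{theorem}\label{theo: space}
There are constants $c,c'>0$ such that the following holds. If an algorithm with space $\log_2n\le S\le ck^2/\log^2n$ computes a weak $\epsilon$-approximation with probability at least $\frac12$ on every input, then it takes $\Omega(n^2k/\sqrt S)$ steps. For every $S\ge c'\log n$, the optimal number of steps is $\tilde\Theta(n^2(1+k/\sqrt S))$.
\end{theorem}
\begin{proof}
Let $T$ be the number of steps. We may assume $T\le n^3$, so $2^ST\le2^{4S}$. Put $m=\lceil c_2S\rceil$ for a large constant $c_2$, and $h=\lfloor q\sqrt m/8\rfloor$. If $c$ is small enough, then $4\sqrt m\le q/(2\ln n)$, $m\le n^2/4$ and $4e^{-q/2}\le\frac18$.

Run the algorithm on uniform $X,Y$, encoded as in Lemma \ref{lem: red}. Fix coins for which it succeeds with probability at least $\frac12$. Suppose that $\lceil T/h\rceil\le n^2/(2m)$. On a successful input, the total squared error is at most $qn^2/64$. Lemma \ref{lem: seg} gives at least $n^2/(2m)$ disjoint groups, so one of them has squared error at most $mq/32$. By Lemma \ref{lem: tree} and the union bound over the trees,
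$$\tfrac12\le\tfrac18+2^{4S}\cdot2e^{-\Omega(m)}.$$
This is false when $c_2$ is large. Hence $T\ge hn^2/(4m)=\Omega(n^2k/\sqrt S)$. For larger $S$, the trivial bound $T\ge n^2$ is within a factor $O(\log n)$ of $n^2(1+k/\sqrt S)$.

For the upper bound, let $\ell=\lceil2\epsilon^{-2}\rceil$. If $d\le\ell$, use all the coordinates. Otherwise, pad $d$ to a power of two and sample $\ell$ pairwise independent coordinates from a seed of $O(\log n)$ bits. The rescaled number of sampled mismatches is unbiased and has variance at most $d^2/\ell$. By Markov's inequality, it gives a weak $\epsilon$-approximation with probability at least $\frac12$. In both cases $O(k)$ coordinates are used.

Process the output in $b\times b$ blocks, where $b=\min\{n,\Theta(\sqrt{S/\log n})\}$, and keep $b^2$ counters. One coordinate of one block takes $2b$ reads. The total is $O(n^2(1+k/b))$ steps. \qed
\end{proof}

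\section{Relative error in bounded space}

Uniform sampling does not give relative error, because two points may differ in very few coordinates. We sample instead from the coordinates in which a row $x$ differs from a nearby reference point $z$. For every column $y$,
\begin{equation}\label{eq: ref}
\ham(x,y)=\ham(z,y)+\sum_{l:\,x_l\ne z_l}(-1)^{y_l+z_l}.
\end{equation}
The exact distances to the reference points are affordable if each point has few references. We find such references by Awerbuch's region growing \cite{Aw85}.

\begin{lemma}\label{lem: cover}
Suppose that adjacency in a graph on $K\le2n$ vertices can be tested in time $\tilde O(1)$. In time $\tilde O(K^2)$ and space $\tilde O(K)$, one can construct $O(\log n)$ partitions of the vertices into clusters such that every edge lies inside a cluster of some partition. Each cluster has a center within $O(\log n)$ edges of all its vertices.
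\end{lemma}
\begin{proof}
Grow a ball around an unclustered vertex in the graph induced by the unclustered vertices. Add the next layer as long as more edges leave the ball than lie inside it. Each addition more than doubles the number of inner edges, so the radius is $O(\log n)$. Make the ball a cluster and continue. The resulting partition has at least half of the edges inside its clusters. Repeat the construction on the remaining edges.

The edges are not stored. Whether an edge remains can be tested from the earlier cluster labels. Each partition scans the possible neighbors of each vertex $O(1)$ times. \qed
\end{proof}

\bigskip
\noindent{\bf procedure} $REFHAM(P,\epsilon)$
\par\noindent{\em Input}: A set $P$ of at most $K$ rows of $A$ and at most $K$ columns of $B$.
\par\noindent{\em Output}: An estimate of $\ham(x,y)$ for each row $x$ and each column $y$ in $P$.
\begin{enumerate}
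\item Store a constant-accuracy linear sketch \cite{AMS99} of $\tilde O(1)$ bits for each point of $P$. W.h.p., the sketches give values $\delta(x,y)\in[\ham(x,y)/2,\ 2\ham(x,y)]$ for all $x,y\in P$. Output $0$ for the row--column pairs with $\delta(x,y)=0$.
\item For each power of two $\rho$ with $1\le\rho\le4d$, apply Lemma \ref{lem: cover} to the graph on $P$ whose edges are the pairs with $\delta(x,y)\le\rho$.
\item For a remaining pair $(x,y)$, take the least $\rho\ge\delta(x,y)$. The pair is \emph{assigned} to the first partition for this $\rho$ that puts $x$ and $y$ in one cluster. Assignments are recomputed when needed.
\item For each partition, compute the exact distance from every point to its center. Then do the following for each row $x$, with center $z$ and $r=\ham(x,z)$.
\begin{enumerate}
\item Set $\pi=\min\{1,c_3\log^3n/(\epsilon^2r)\}$, where $c_3$ is a large constant. If $r=0$, set $\pi=1$.
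\item Scan the coordinates, and select each $l$ with $x_l\ne z_l$ independently with probability $\pi$. For each selected $l$ and each column $y$ such that $(x,y)$ is assigned to this partition, add $(-1)^{y_l+z_l}$ to a counter $s_y$, initially zero.
\item For these columns, output $\ham(z,y)+s_y/\pi$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem: ref}
W.h.p., $REFHAM(P,\epsilon)$ has relative error at most $\epsilon$ on all its pairs and runs in time $\tilde O(Kd+K^2\epsilon^{-2})$. It uses space $\tilde O(K)$.
\end{lemma}
\begin{proof}
A pair assigned at scale $\rho$ has $\rho\le4\ham(x,y)$. Each edge at this scale has Hamming length at most $2\rho$. So $r=O(\log n)\ham(x,y)$. By (\ref{eq: ref}), the estimate is unbiased, and it is exact if $\pi=1$. Otherwise, Bernstein's inequality bounds the error w.h.p.\ by
$$O\left(\sqrt{r\log n/\pi}+\log n/\pi\right)=O\left(\frac{\epsilon r}{\sqrt{c_3}\log n}\right).$$
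This is at most $\epsilon\,\ham(x,y)$ for large $c_3$. The constants can be chosen so that every failure probability is an arbitrarily small inverse polynomial in $n$.

There are $O(\log^2n)$ partitions. For each partition and each row, the scan takes time $\tilde O(d)$ and w.h.p.\ selects $\tilde O(\epsilon^{-2})$ coordinates. Each selected coordinate takes time $\tilde O(K)$. Only the sketches, the cluster labels, the distances to the centers and the counters of one row are stored. \qed
\end{proof}

\begin{theorem}\label{theo: rel}
There are constants $c,c'>0$ such that the following holds. For $\log^{c'}n\le S\le n$, a RAM with $S$ bits of working memory can compute a relative $\epsilon$-approximation w.h.p.\ in time $\tilde O(n^2(d/S+\epsilon^{-2}))$. For $\log_2n\le S\le cn$, every algorithm with space $S$ that does so with probability at least $\frac12$ on every input takes $\Omega(n^2d/S)$ steps.
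\end{theorem}
\begin{proof}
For the upper bound, take $K=S/\mathrm{polylog}\,n$ and apply $REFHAM$ to each of the $\lceil n/K\rceil^2$ blocks of the output.

For the lower bound, let $g=\lfloor d/2\rfloor$. Independently, each row is zero with probability $\frac12$, and otherwise it is a random unit vector in the first $g$ coordinates. The columns are chosen in the same way in the next $g$ coordinates. Every distance is the sum of two weights and lies in $\{0,1,2\}$. A valid estimate therefore determines it.

Put $u=\lceil c_4S\rceil$ for a large constant $c_4$, $m=u^2$ and $h=\lfloor ug/20\rfloor$. Consider a decision tree of depth at most $h$ whose labels estimate $m$ distinct pairs. Call a vector \emph{open} as long as fewer than $g/2$ of its bits have been read and all of them were zero. Given the answers so far, the vectors are independent. An open vector is nonzero with probability in $[\frac13,\frac12]$, and a further read of it returns $1$ with probability at most $1/g$.

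At most $u/10$ vectors have $g/2$ or more bits read. With $v=\lceil u/2\rceil$, the probability that at least $v$ reads of open vectors return $1$ is at most $\binom hvg^{-v}\le(e/10)^{u/2}$. Condition on a labeled leaf where this did not happen. Its $u^2$ pairs involve at least $u$ rows or at least $u$ columns, say rows. At least $2u/5$ of these rows are open. Once all columns are fixed, the label can be valid for at most one weight of each such row. Altogether, the tree returns a valid label with probability at most
$$(e/10)^{u/2}+(2/3)^{2u/5}=2^{-\Omega(u)}.$$

We may assume that the number of steps is $T\le n^2d$, so $2^ST=2^{O(S)}$. Fix coins for which the success probability on our distribution is at least $\frac12$. For large $c_4$, the union bound over the trees of Lemma \ref{lem: seg} rules out $\lceil T/h\rceil\le n^2/(2m)$. For small $c$ we have $m\le n^2/4$. Hence $T\ge hn^2/(4m)=\Omega(n^2d/S)$. \qed
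\end{proof}

\section{Final remarks}

The main remaining question is whether the equivalence in Corollary \ref{cor: exp} holds for all algorithms. Theorem \ref{theo: main} does not cover bilinear maps in which one row contributes noise to the values of another, as in Pagh's algorithm \cite{P13} and the approximate convolutions of \cite{UW25}. Theorem \ref{theo: circ} allows such maps, but it relies on inputs of widely different magnitudes. An algorithm that can divide may normalize the rows first, and then the proof does not apply. A concrete next step is to decide whether every tensor within Frobenius distance $n^{3/2}/10$ of $\langle n,n,n\rangle$ has rank at least $n^{\omega-o(1)}$. Lemma \ref{lem: sep} does not settle this, since its substitutions can amplify small terms that join different rows.

In bounded space, Theorems \ref{theo: space} and \ref{theo: rel} leave a gap for relative error when $S>\epsilon^2d$. Also, the upper bound in Theorem \ref{theo: space} does not charge internal computation. It gives the optimal RAM time, up to logarithmic factors, when $S$ is polylogarithmic.

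\end{document}
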